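# Fare Regulation in Informal Transit: Half of First-Best Welfare for Direct Trips in a Uniform Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator of minibuses or shared auto-rickshaws can usually publish a fare table, but it cannot assign drivers to routes, price by the minute, or measure demand route by route. We ask how much welfare it can secure. We extend the model of Jalota and Tsao, in which selfish drivers supply the capacity of Vickrey bottlenecks, to competing routes and to riders with different destinations, outside options and waiting costs.

Suppose trips are direct, each rider group's desired arrival times are uniform over a common peak, and schedule penalties are common. We give a one-parameter *tapered* fare table that uses no route-level demand data. When the parameter is indexed to average driver earnings, subject to a sufficiently small floor, an equilibrium exists and every equilibrium attains at least half of first-best welfare. The benchmark dispatches every driver and schedules every rider. No flat fares guarantee more, even with full information and dispatch. With a suitable fixed parameter, every equilibrium attains a $1/(1+\sqrt2)$ fraction.

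For non-uniform arrival profiles and unequal schedule penalties, both bounded by a ratio $\kappa$, the optimal worst-case loss is $\Theta(\log\kappa)$. For trips of at most $k$ legs whose riding time is at most the peak length, a variant of the table loses at most a factor $8k$ in every indexed equilibrium, under an entry condition that excludes coordination failures between legs.

## 1 Introduction

In informal transit, nobody chooses the service plan. Drivers go where earnings are highest, and riders queue for whatever capacity results. Jalota and Tsao (2026) model this interaction and show that the welfare loss under given fares can be unbounded. They also study regulated fares. With full knowledge of demand, fares can essentially recover optimal ridership, and they can recover half of optimal driver profit. Whether fares help with other objectives is left open.

The most important remaining objective is social welfare, which counts the time riders lose in queues. A useful answer for it should meet three requirements. It should not need route-level demand estimates, which are scarce in these systems. It should allow riders to switch between routes. It should also compare against the best that a fully organized system could do with the same fleet, since that is what a city forgoes by leaving the system informal. We therefore ask: *can a published fare table, on its own, secure a constant share of first-best welfare?*

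**Contributions:** We show that it can, and we determine the share. Let $\Delta$ be the peak length, $F$ the vehicle capacity, and $\delta$ the usual composite of the earliness and lateness penalties. On a route with one-way travel time $l$, charge the operating cost per seat plus the margin

$$p(l,\sigma)=\sqrt{\Big(\frac{\delta\Delta}{4}\Big)^2+\frac{2\delta\sigma l}{F}}-\frac{\delta\Delta}{4}.\tag{1}$$

Here $\sigma$ is a single citywide *level*. The margin grows linearly in $l$ on short routes and like $\sqrt l$ on long ones.

Section 4 treats direct trips with uniform desired arrival times and common schedule penalties. If $\sigma$ equals average driver earnings, subject to a small floor, every equilibrium attains half of first-best welfare (Theorem 1). The factor is optimal among all flat fares (Proposition 1). So once fares must be flat, neither selfish drivers nor ignorance of demand worsens the worst-case guarantee. A suitable fixed level gives the factor $1+\sqrt2$ (Theorem 2). This bounds the fare-optimized price of anarchy for welfare in the model of Jalota and Tsao (Corollary 1).

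Section 5 shows that the shape of the table matters. No fixed function of route length, scaled by a common multiplier, has a constant guarantee. Margins proportional to length are nevertheless nearly optimal when the peak is long.

Section 6 relaxes the assumptions. With peakedness and penalty ratios at most $\kappa$, some level of the same table loses $O(\log\kappa)$, and every flat fare can lose $\Omega(\log\kappa)$. With trips of up to $k$ legs, under the conditions of Section 6.2, we prove an upper bound of $8k$ and a lower bound of $\Omega(\log k)$.

The proofs never solve for an equilibrium. Because drivers move toward higher earnings, a route's fare limits how long that route can have a queue, whatever its demand. Riders can travel just outside the queued periods, so this limit gives a lower bound on their surplus. The table is chosen so that the lower bound matches a dual solution of the first-best problem.

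## 2 Related Literature

The closest work is Jalota and Tsao (2026), from which we take the driver game and the rider cost structure. Each of their routes has its own riders, who differ only in desired arrival time. They prove a tight welfare ratio of $2+\max_i S_i/p_i$ at fixed fares, where $S_i$ is the riders' gain before delays and $p_i$ is the margin. Their benchmark keeps the fares and the riders' queuing behavior. Ours removes both restrictions.

Flat and time-varying tolls in the bottleneck model of Vickrey (1969) were compared by Braid (1989) and Arnott, de Palma and Lindsey (1993). The factor two in Proposition 1 is the classical gap between these regimes. Jalota, Di and Elmachtoub (2026) show that a static toll earns at least half of the optimal dynamic revenue at one bottleneck with fixed capacity and a common outside option. We study welfare across many competing bottlenecks whose capacities are chosen selfishly.

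Our table is related to the self-financing principle of Mohring and Harwitz (1962). As $\Delta\to0$, formula (1) becomes the flat toll that finances optimal capacity in Arnott, de Palma and Lindsey (1993). Exact self-financing can fail under coarse tolls with heterogeneous users (Arnott and Kraus 1995, van den Berg 2024). Our results give an approximate efficiency guarantee that survives heterogeneity. The observation that a regulated fare and free entry together determine utilization comes from the taxi literature (Douglas 1972, De Vany 1975).

Splitting welfare into revenue and buyer surplus, and balancing the two, is the method of prophet inequalities and posted prices (Samuel-Cahn 1984, Feldman, Gravin and Lucier 2015). Searching over geometrically spaced prices, as in Section 6.1, is also standard (Balcan, Blum and Mansour 2008). In our setting, prices also determine supply, and queues destroy surplus that neither side collects.

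## 3 Model

### 3.1 Preliminaries

There are $n$ routes and a mass $D>0$ of drivers. An allocation is a vector $x\in\Omega=\{x\ge0:\sum_i x_i=D\}$. Route $i$ has one-way travel time $l_i$ and serves riders at rate at most $a_ix_i$, where $a_i=F/(2l_i)$. Its fare is constant over time. We describe the fare by its *margin* $p_i\ge0$ over the operating cost per seat.

Riders belong to finitely many groups $\theta$. Group $\theta$ has mass $\Lambda_\theta>0$, and its desired arrival times $t^*$ are uniform on $[0,\Delta]$. Its *value* $v_{\theta i}\in\mathbb R$ is the gain from route $i$ over its outside option, net of riding time and operating cost. A route that is useless to the group has negative value. We assume $\bar v=\max_{\theta,i}v_{\theta i}>0$.

Arriving at time $t$ has schedule cost

$$s(t,t^*)=\eta_E(t^*-t)_++\eta_L(t-t^*)_+,$$

where $\eta_E,\eta_L>0$. Define $\delta$ by $1/\delta=1/\eta_E+1/\eta_L$. Waiting costs group $\theta$ an amount $\alpha_\theta>\eta_E$ per unit time. We write $|B|$ for Lebesgue measure.

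An *assignment* for $x$ is a measure $\gamma$ on tuples $(\theta,t^*,i,t)$. Its $(\theta,t^*)$-marginal is at most the rider population, and its $(i,t)$-marginal is at most $a_ix_i\,dt$. Let $N_i$ be the mass it assigns to route $i$.

### 3.2 Equilibrium Notion

Let $w_i(t)\ge0$ be the wait on route $i$ for a trip completed at time $t$. We take $w_i$ continuous and call the open set $B_i=\{t:w_i(t)>0\}$ the *queued set*. A rider's best available utility is

$$u_\theta(t^*)=\max\Big\{0,\ \sup_{i,t}\big[v_{\theta i}-p_i-\alpha_\theta w_i(t)-s(t,t^*)\big]\Big\}.$$

**Definition 1 (Equilibrium).** An equilibrium under margins $p$ consists of an allocation $x\in\Omega$, an assignment $\gamma$, waits $w$ and earnings $\pi\ge0$ such that:

1. Almost every assigned rider obtains $u_\theta(t^*)$, and almost every unassigned rider has $u_\theta(t^*)=0$.
2. Route $i$ serves riders at the full rate $a_ix_i$ almost everywhere on $B_i$.
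3. If $x_i>0$, then $p_iN_i/x_i=\pi$. If $x_i=0$, then $a_ip_i|B_i|\le\pi$.

On a route without drivers, $w_i$ is the wait that would ration a vanishing amount of service. An entrant would run full throughout $B_i$, which explains the last condition. On a route with drivers, condition 2 gives $N_i\ge a_ix_i|B_i|$. Hence every equilibrium satisfies

$$a_ip_i|B_i|\le\pi\qquad\text{for all routes } i.\tag{2}$$

### 3.3 Welfare and the First-Best Benchmark

Rider surplus and social welfare are

$$CS=\sum_\theta\frac{\Lambda_\theta}{\Delta}\int_0^\Delta u_\theta(t^*)\,dt^*,\qquad W=CS+\pi D.$$

The *first best* chooses both the allocation and the assignment, with no queues:

$$\mathrm{OPT}=\sup_{x\in\Omega,\ \gamma}\int\big[v_{\theta i}-s(t,t^*)\big]\,d\gamma.$$

No combination of dispatch, cross-subsidies and time-varying or personalized fares can exceed $\mathrm{OPT}$.

### 3.4 Discussion of Modeling Assumptions

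The model of Jalota and Tsao is the case with one group per route, $\alpha_\theta=1$, and negative values for all other routes. Their equilibria satisfy Definition 1. In particular, on an empty route take $w_i(t)=(S_i-\min_{t^*\in[0,\Delta]}s(t,t^*))_+$, where $S_i=v_{ii}-p_i$. Then $a_ip_i|B_i|$ is at most their entrant profit $a_ip_i(\Delta+S_i/\delta)$.

Like them, we assume a fixed fleet, fixed travel times, fluid service and one route per driver. An uncongested public service can be part of any group's outside option. Our guarantees hold however ties are broken. They concern equilibria, and we make no claim about convergence of adjustment dynamics.

## 4 Welfare Guarantees for Tapered Fares

### 4.1 Main Results

The *tapered table* at level $\sigma>0$ sets $p_i=p(l_i,\sigma)$. Equivalently, $p_i$ is the positive solution of

$$a_ip_i\Big(\frac\Delta2+\frac{p_i}{\delta}\Big)=\sigma.\tag{3}$$

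Given a floor $\sigma_0>0$, an *indexed equilibrium* is a level $\sigma$ together with an equilibrium at that level in which $\sigma=\max\{\sigma_0,\pi\}$. The only market outcome that the regulator must observe is average driver earnings.

**Theorem 1 (Indexed Fares).** *In the model of Section 3, an indexed equilibrium exists for every $\sigma_0>0$. If $\sigma_0\le \mathrm{OPT}/(4D)$, every indexed equilibrium satisfies $W\ge\mathrm{OPT}/2$.*

**Proposition 1 (Tightness).** *For every $\varepsilon>0$ there is an instance with one route and one group such that $W\le(1/2+\varepsilon)\mathrm{OPT}$ under every flat margin, every deployment of at most $D$ drivers, and every rider response satisfying conditions 1 and 2.*

A regulator that knows the single number $\mathrm{OPT}/D$ can do without indexing.

**Theorem 2 (Fixed Fares).** *In the model of Section 3, an equilibrium exists at every level $\sigma>0$. At the level $\sigma=\mathrm{OPT}/((2+\sqrt2)D)$, every equilibrium satisfies $W\ge\mathrm{OPT}/(1+\sqrt2)$.*

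**Corollary 1.** *In the model of Jalota and Tsao, the fare-optimized price of anarchy for social welfare is at most $1+\sqrt2$, even against the first best.*

Existence is proved in Appendix A.1 and Proposition 1 in Appendix A.2. The rest of this section proves the guarantees.

### 4.2 Rider Surplus Under Arbitrary Queues

We know the size of each queued set but nothing about its shape. The first lemma shows that size is enough.

**Lemma 1 (Cost of Avoiding a Queue).** *Let $B\subset\mathbb R$ be open with $|B|\le T<\infty$, and let $\varphi(t^*)=\min_{t\notin B}s(t,t^*)$. For every $z\ge0$,*

$$|\{t^*:\varphi(t^*)>z\}|\le(T-z/\delta)_+.$$

*Proof.* Outside $B$ we have $\varphi=0$. On a component $(e,f)$ of $B$,

$$\varphi(t^*)=\min\{\eta_E(t^*-e),\ \eta_L(f-t^*)\}.$$

This exceeds $z$ on a set of length $(f-e-z/\delta)_+$. These lengths sum to at most $(T-z/\delta)_+$. ∎

**Lemma 2 (Surplus Bound).** *Suppose $|B_i|\le T_i<\infty$ for every route. For $q\in[0,\Delta]$, let*

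$$g_\theta(q)=\max_i\big(v_{\theta i}-p_i-\delta(T_i-q)_+\big)_+.$$

*Then $\int_0^\Delta u_\theta\ge\int_0^\Delta g_\theta$.*

*Proof.* Fix $q$, and let $i$ attain the maximum. Apply Lemma 1 to $B_i$ with $z=\delta(T_i-q)_+$. Outside a set of desired times of measure at most $q$, a rider can use route $i$ with no wait and schedule cost at most $z$. So $u_\theta\ge g_\theta(q)$ on a subset of $[0,\Delta]$ of measure at least $\Delta-q$.

For $y\ge0$, let $q$ decrease to the infimum of $\{g_\theta>y\}$, if this set is nonempty. Since $g_\theta$ is nondecreasing, we get $|\{u_\theta>y\}|\ge|\{g_\theta>y\}|$ within $[0,\Delta]$. Integrate over $y$. ∎

### 4.3 Bounding the First Best

The next bound is written in the same variable $q$.

**Lemma 3 (Dual Bound).** *For each route, let $R_i:[0,\Delta]\to[0,\infty)$ be nonincreasing and $\delta$-Lipschitz. Define*

$$U=\sum_\theta\frac{\Lambda_\theta}{\Delta}\int_0^\Delta\max_i\big(v_{\theta i}-R_i(q)\big)_+dq,\qquad A_i=\int_0^\Delta R_i(q)\,dq+\frac{R_i(\Delta)^2}{2\delta}.$$

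*Then $\mathrm{OPT}\le U+D\max_i a_iA_i$.*

*Proof.* Extend $R_i$ by $R_i(q)=(R_i(\Delta)-\delta(q-\Delta))_+$ for $q>\Delta$. The extension is nonincreasing and $\delta$-Lipschitz, and its integral is $A_i$.

Let $\hat t=\delta\Delta/\eta_E$ and $q(t)=s(t,\hat t)/\delta$. The set $\{t:q(t)\le y\}$ has length $y$, and it equals $[0,\Delta]$ when $y=\Delta$. Thus $q$ carries Lebesgue measure on $\mathbb R$ to Lebesgue measure on $[0,\infty)$, and it preserves the uniform distribution on $[0,\Delta]$.

The function $s$ satisfies the triangle inequality, so $q(t)\le q(t^*)+s(t,t^*)/\delta$. Hence $R_i(q(t))\ge R_i(q(t^*))-s(t,t^*)$, and

$$v_{\theta i}-s(t,t^*)\le\max_j\big(v_{\theta j}-R_j(q(t^*))\big)_++R_i(q(t)).$$

Both terms on the right are nonnegative. Integrating against any assignment for $x$ gives at most $U+\sum_i a_ix_iA_i$. ∎

### 4.4 Proofs of the Guarantees

**Lemma 4.** *Consider an equilibrium under the tapered table at level $\sigma$, and suppose $b=\pi/\sigma<2$. Let $\beta=\max\{2,\,b(1+b)\}$. Then*

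$$\mathrm{OPT}\le\frac{CS}{1-b/2}+\beta\sigma D.\tag{4}$$

*Proof.* By (2) and (3), $|B_i|\le T_i:=b(\Delta/2+p_i/\delta)$. Put $m=1-b/2\in(0,1]$ and

$$R_i(q)=p_i+(bp_i-\delta mq)_+.$$

These functions are admissible in Lemma 3, and

$$g_\theta(b\Delta/2+mq)=\max_i(v_{\theta i}-R_i(q))_+.$$

As $q$ ranges over $[0,\Delta]$, the argument $b\Delta/2+mq$ ranges over $[b\Delta/2,\Delta]$. Lemma 2 therefore gives $CS\ge mU$.

It remains to show $a_iA_i\le\beta\sigma$. Write $y=p_i/(\delta\Delta)$. By (3), $\sigma=a_i\delta\Delta^2y(y+\frac12)$, so we need

$$\frac{A_i}{\delta\Delta^2}\le\beta\,y\Big(y+\frac12\Big).\tag{5}$$

*Case 1: $by\ge m$.* Here

$$\frac{A_i}{\delta\Delta^2}=(1+b)y-\frac m2+\frac{((1+b)y-m)^2}{2}=\frac{(1+b)^2}{2}y^2+\frac{b(1+b)}{2}y-\frac{m(1-m)}2.$$

The coefficient $(1+b)^2/2$ is at most $2$ when $b\le1$, and at most $b(1+b)$ when $b\ge1$. This gives (5).

*Case 2: $by\le m$.* Here $A_i/(\delta\Delta^2)=y+\frac12(1+b^2/m)y^2$, so (5) reads

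$$1+\tfrac12(1+b^2/m)\,y\le\beta\,(y+\tfrac12).$$

This is immediate if $b=0$. Otherwise it holds at $y=0$ because $\beta\ge2$, and at $y=m/b$ by Case 1. Both sides are affine in $y$, so it holds in between. ∎

*Proof of the guarantee in Theorem 1.* If $\sigma=\pi$, then $b=1$ and (4) reads $\mathrm{OPT}\le2CS+2\pi D=2W$. Otherwise $b<1$ and $\sigma=\sigma_0\le\mathrm{OPT}/(4D)$. Then (4) gives

$$W\ge b\sigma D+\Big(1-\frac b2\Big)(\mathrm{OPT}-2\sigma D)=\frac{\mathrm{OPT}}2+(1-b)\Big(\frac{\mathrm{OPT}}2-2\sigma D\Big)\ge\frac{\mathrm{OPT}}2.\qquad∎$$

*Proof of the guarantee in Theorem 2.* We must show $W\ge\sqrt2\,\sigma D$. If $b\ge\sqrt2$, driver profit alone suffices. If $b\le1$, then (4) gives $W/(\sigma D)\ge b+(1-b/2)\sqrt2\ge\sqrt2$. If $1<b<\sqrt2$, it gives

$$\frac W{\sigma D}\ge b+\Big(1-\frac b2\Big)(2+\sqrt2-b-b^2)=b+\Big(1-\frac b2\Big)(1+\sqrt2+b)(\sqrt2-b).$$

In this range, $(1-b/2)(1+\sqrt2+b)\ge(1-\sqrt2/2)(2+\sqrt2)=1$. So the right side is at least $\sqrt2$. ∎

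*Proof of Corollary 1.* Their model requires $p_i\le v_{ii}$. Take the table of Theorem 2, and replace every margin that exceeds this bound by zero. Some margin is unchanged, since otherwise the table would yield zero welfare. Under their tie-breaking rule, an unchanged route always offers positive earnings, so the zero-margin routes attract no drivers. Each resulting equilibrium is therefore also an equilibrium under the table, with no waits on those routes and the same welfare. ∎

**Remark 1 (Free Entry).** Suppose instead that drivers enter freely at a reservation wage $\omega>0$, and the regulator posts $\sigma=\omega$. Then (2) holds with $\pi=\omega$ and no indexing is needed. Lemma 3 applies to any fleet size $D'$, so $CS\ge\frac12\sup_{D'}[\mathrm{OPT}(D')-2\omega D']$. Welfare net of wages is thus at least half of the first best in a city where drivers cost twice as much.

## 5 The Shape of the Fare Table

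Changing $\sigma$ in (1) changes the relative margins of long and short routes. This feature is necessary. The next result covers equal margins, margins proportional to length, and any other fixed schedule adjusted by a common percentage.

**Proposition 2 (Fixed Shapes Fail).** *Fix $F,\Delta,\eta_E,\eta_L$, a function $f:(0,\infty)\to(0,\infty)$, and $n\ge2$. There is an instance with $n$ routes and one group per route such that, for every $\rho>0$, every equilibrium under the margins $\rho f(l_i)$ has $W\le4\,\mathrm{OPT}/n$.*

The tapered table is designed for the worst case, and in a long peak it leaves about half of the capacity idle. In that regime a proportional table has a better guarantee.

**Proposition 3 (Long Peaks).** *In the model of Section 3, fix $\varepsilon\in(0,1)$ and use the table $p_i=\sigma/((1-\varepsilon)\Delta a_i)$ with floor $\sigma_0>0$. An indexed equilibrium exists. In every indexed equilibrium, no route with drivers has a queue, and*

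$$\mathrm{OPT}\le\frac1{1-\varepsilon}\Big(1+\frac{\bar v}{2\delta\Delta}\Big)(W+\sigma_0D).$$

For scale, the Nalasopara parameters of Jalota and Tsao give $2\delta\Delta\approx$ Rs. 1,020. If no trip has a net value above Rs. 20, the middle factor is below 1.02. Both propositions are proved in Appendix A.3.

## 6 Extensions

### 6.1 Non-Uniform Peaks and Unequal Schedule Penalties

Call an instance *$\kappa$-peaked*, for $\kappa\ge1$, if it departs from Section 3 only in two ways:

- Each group's desired times have their own probability density on $[0,\Delta]$, bounded by $\kappa/\Delta$.
- Each group has its own earliness and lateness penalties, in $[\eta_E,\kappa\eta_E]$ and $[\eta_L,\kappa\eta_L]$ respectively, with $\alpha_\theta$ above its earliness penalty.

The group's schedule cost then satisfies $s\le s_\theta\le\kappa s$. Surplus and $\mathrm{OPT}$ are computed with these densities and costs.

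**Theorem 3.** *Let $J=\lceil\log_2\kappa\rceil$. Every $\kappa$-peaked instance has a level of the tapered table at which an equilibrium exists and every equilibrium satisfies $W\ge\mathrm{OPT}/(6J+9)$.*

**Proposition 4 (Tightness).** *For every $\kappa\ge2$ there is a $\kappa$-peaked instance in which every equilibrium under any flat margins has $W\le5\,\mathrm{OPT}/\lfloor\log_2\kappa\rfloor$.*

So a constant guarantee requires some restriction on timing. Proposition 4 is proved in Appendix A.2.

*Proof of Theorem 3.* Existence is shown in Appendix A.1. Let $\sigma_*=\mathrm{OPT}/((6J+9)D)$. For $j=-J,\dots,J$, let $p_{ij}$ be the margin of route $i$ at level $2^j\sigma_*$. By (3), $p_{ij}\le2p_{i,j-1}$.

Suppose each of these levels has an equilibrium with $W<\sigma_*D$. Denote its utilities, surplus and queued sets by $u^j_\theta$, $CS_j$ and $B_{ij}$. Then $CS_j<\sigma_*D$, and (2) gives $a_ip_{ij}|B_{ij}|\le\sigma_*$.

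At the top level, $|B_{iJ}|\le(\Delta/2+p_{iJ}/\delta)/\kappa$. Apply Lemma 1 with $z=p_{iJ}/\kappa$. The exceptional desired times have measure at most $\Delta/(2\kappa)$, so they contain at most half of any group. All other riders can avoid the queue at schedule cost at most $\kappa z=p_{iJ}$. Hence

$$CS_J\ge\tfrac12\sum_\theta\Lambda_\theta U_\theta,\qquad\text{where } U_\theta=\max_i(v_{\theta i}-2p_{iJ})_+.$$

Let $K_i=[-2p_{iJ}/\eta_E,\ \Delta+2p_{iJ}/\eta_L]$ and $r_i=p_{i,-J}\mathbf 1_{K_i}+\sum_j2p_{ij}\mathbf 1_{B_{ij}}$. We claim that

$$v_{\theta i}-s_\theta(t,t^*)\le U_\theta+\sum_ju_\theta^j(t^*)+r_i(t).\tag{6}$$

If $t\notin K_i$, then $s_\theta(t,t^*)\ge2p_{iJ}$. If $t\in B_{iJ}$, then $r_i(t)\ge2p_{iJ}$. In both cases (6) follows from the definition of $U_\theta$. Otherwise, let $j$ be the smallest index with $t\notin B_{ij}$. Then $u^j_\theta(t^*)\ge v_{\theta i}-s_\theta(t,t^*)-p_{ij}$. Also $r_i(t)\ge p_{ij}$, because either $j=-J$ or $t\in B_{i,j-1}$. This proves (6).

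At level $\sigma$, equation (3) gives $a_ip_i\Delta\le2\sigma$ and $a_ip_i^2/\delta\le\sigma$. Therefore

$$a_ip_{i,-J}|K_i|=a_ip_{i,-J}\Delta+2a_ip_{i,-J}\,p_{iJ}/\delta\le4\sigma_*,$$

and $a_i\int r_i\le(4J+6)\sigma_*$. Integrating (6) against any assignment yields

$$\mathrm{OPT}\le2CS_J+\sum_jCS_j+(4J+6)\sigma_*D<(6J+9)\sigma_*D=\mathrm{OPT},$$

a contradiction. ∎

### 6.2 Transfers

We return to uniform desired times and common penalties. Each group now has a finite set of *itineraries* $Q$, with values $v_{\theta Q}$. An itinerary is a sequence of at most $k$ distinct routes whose total riding time is at most $\Delta$.

Each route has a first-in-first-out queue at its origin and boards riders at rate at most $a_ix_i$. In this subsection, $w_i(t)$ is the continuous wait of a rider who joins that queue at time $t$. A rider chooses an itinerary and a departure time. She pays the margin $p_Q=\sum_{i\in Q}p_i$, the cost of all her waiting, and the schedule cost of her final arrival. The first best chooses the allocation, the itineraries and all boarding times.

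We use Definition 1 with these changes. Its treatment of empty routes now has additional force: a trip over empty routes is deterred only by their fares and waits. This excludes coordination failures in which two legs stay unserved only because each lacks the other. We do not prove existence in this setting. The following results apply to every equilibrium that exists.

**Theorem 4.** *In this model, define the table by $a_ip_i\big(\frac{\Delta}{2k}+\frac{p_i}\delta\big)=\sigma$. If $\sigma_0\le\mathrm{OPT}/(16kD)$, every indexed equilibrium satisfies $W\ge\mathrm{OPT}/(8k)$.*

**Proposition 5.** *For every $k=4^J$ there is an instance of this model in which every equilibrium under any flat route margins has $W\le64\,\mathrm{OPT}/(J+1)$.*

The guarantee is independent of the size and layout of the network, but it must depend on $k$. Proposition 5 is proved in Appendix A.2.

*Proof of Theorem 4.* Since $\pi\le\sigma$, inequality (2) gives $|B_i|\le\Delta/(2k)+p_i/\delta$. Fix an itinerary $Q$, and let $\tau_i$ be the riding time from the start of leg $i$ to the destination. A rider can arrive without waiting at any time outside the open set $\bigcup_{i\in Q}(B_i+\tau_i)$. This set has measure at most $\Delta/2+p_Q/\delta$. Lemma 1 with $z=p_Q$ gives

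$$CS\ge\tfrac12\sum_\theta\Lambda_\theta U_\theta,\qquad\text{where } U_\theta=\max_Q(v_{\theta Q}-2p_Q)_+.$$

Now consider any trip, with boarding times $t_i$, total wait $\bar w$ and arrival time $t$. Let $C=s(t,t^*)+\alpha_\theta\bar w$ be its delay cost, and define

$$d(t')=\eta_E(-\Delta-t')_++\eta_L(t'-\Delta)_+.$$

Since $t_i\le t\le t_i+\Delta+\bar w$, $t^*\in[0,\Delta]$ and $\alpha_\theta>\eta_E$, we have

$$C\ge d(t_i)\qquad\text{for every leg } i.\tag{7}$$

Put $r_i=(2p_i-d/k)_+$. There are at most $k$ legs, so (7) implies $v_{\theta Q}-C\le U_\theta+\sum_{i\in Q}r_i(t_i)$. Moreover,

$$a_i\int r_i=a_i\big(4p_i\Delta+2kp_i^2/\delta\big)\le8k\sigma.$$

Integrating over any feasible schedule gives $\mathrm{OPT}\le2CS+8k\sigma D$. If $\sigma=\pi$, the right side is at most $8kW$. If $\sigma=\sigma_0$, then $CS\ge\mathrm{OPT}/4$. ∎

## 7 Conclusion and Future Work

For direct trips in a uniform peak with common schedule penalties, a tapered table indexed to driver earnings secures half of first-best welfare. Full information and dispatch cannot improve this worst-case guarantee while fares remain flat. The result relies on the drivers' profit motive, which draws capacity to any route whose queue lasts too long for its fare.

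Three questions remain. For the worst equilibrium at fixed fares, the optimal factor lies between $2$ and $1+\sqrt2$. With transfers, it lies between $\Omega(\log k)$ and $O(k)$, and equilibrium existence needs a separate argument. It would also be useful to know when periodic revision of the level converges to an indexed equilibrium.

## Appendix A: Proofs

### A.1 Existence of Equilibria

The argument covers direct trips, every $\kappa$-peaked instance, and every continuous table $\sigma\mapsto p(\sigma)$ with positive margins.

**Riders.** Fix $x$ and $p$. Trips ending outside $K=[-\bar v/\eta_E,\ \Delta+\bar v/\eta_L]$ have negative utility, so we restrict arrival times to $K$. Let $\lambda$ be the population measure on pairs $(\theta,t^*)$. Let $\mu_x$ be the seat measure $a_ix_i\,dt$ on $[n]\times K$. Define

$$h=\big(v_{\theta i}-p_i-s_\theta(t,t^*)\big)/\alpha_\theta.$$

We use Kantorovich duality: for a continuous gain function on compact metric spaces with equal total masses, the transport problem and its dual both have optimizers and have equal values (Villani 2009, Theorem 5.10).

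Add to each side a dummy point with zero gain, whose mass exceeds the other side's original mass by one. The two dummies must be matched with positive mass, so both of their potentials can be normalized to zero. We obtain an assignment $\gamma$ maximizing $\int h\,d\gamma$, and functions $\tilde u,w\ge0$ with

$$\tilde u_\theta(t^*)+w_i(t)\ge h,\qquad\int h\,d\gamma=\int\tilde u\,d\lambda+\int w\,d\mu_x.\tag{8}$$

Replace $w$ by $(\sup_{\theta,t^*}(h-\tilde u))_+$, and then $\tilde u$ by $(\sup_{i,t}(h-w))_+$. Neither function increases and feasibility is preserved, so (8) still holds. Both functions are now bounded and Lipschitz, with constants independent of $(x,p)$. Also $w$ vanishes at the ends of $K$, and we extend it by zero. Call a triple $(\gamma,\tilde u,w)$ with these properties *certified*.

Complementary slackness in (8) gives conditions 1 and 2 of Definition 1. The assignments in certified triples are exactly the maximizers of $\int h\,d\gamma$, so they form a convex set. By weak compactness and the Arzelà–Ascoli theorem, certified triples along a convergent sequence of $(x,p)$ have a subsequence converging to a certified triple. Hence the set $L(x,p)$ of their ridership vectors $N$ is nonempty and convex, and $L$ has a closed graph.

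**Drivers and the level.** Let $\Lambda$ be the total rider mass. For $0<\varepsilon<D/n$, let $\Omega_\varepsilon=\{x\in\Omega:x_i\ge\varepsilon\text{ for all }i\}$. On the set $\Omega_\varepsilon\times[0,\Lambda]^n\times[\sigma_0,\sigma_0+n\bar v\Lambda/D]$, map $(x,N,\sigma)$ to

$$\operatorname*{arg\,max}_{x'\in\Omega_\varepsilon}\sum_ix_i'\frac{p_i(\sigma)N_i}{x_i}\ \times\ L(x,p(\sigma))\ \times\ \Big\{\max\Big(\sigma_0,\ \frac1D\sum_i\min\{p_i(\sigma),\bar v\}N_i\Big)\Big\}.$$

This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

At the fixed point, $N_i=0$ whenever $p_i>\bar v$, so $\sigma=\max\{\sigma_0,\sum_ip_iN_i/D\}$. Let $\pi=\max_ip_iN_i/x_i$. Every route with $x_i>\varepsilon$ attains this maximum. One such route has $x_i\ge D/n$, so $\pi\le n\bar v\Lambda/D$. Inequality (2) holds for all routes by condition 2.

Let $\varepsilon\to0$ along a subsequence on which $x$, $\sigma$, $\pi$ and the certified triples converge. In the limit, $p_iN_i=\pi x_i$ for every route, so $\sigma=\max\{\sigma_0,\pi\}$. Inequality (2) persists by Fatou's lemma, since a time with positive limiting wait eventually has positive wait. The limit is an indexed equilibrium. For a fixed level, omit the third coordinate. ∎

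### A.2 Lower Bounds

All three constructions use abundant demand, which lets queues absorb rider surplus. Write $\bar\eta=\max\{\eta_E,\eta_L\}$.

**Lemma 5.** *Suppose each group has mass $\Lambda$, schedule cost $s$, and desired times uniform on a subinterval of $[0,\Delta]$. If condition 1 holds and total ridership is at most $M<\Lambda$, then $CS\le\bar\eta M^2\Delta/\Lambda$.*

*Proof.* Almost all riders with positive utility travel. So $\{u_\theta>0\}$ occupies at most a fraction $M/\Lambda$ of the group's interval, and every point of that interval is within $M\Delta/\Lambda$ of a zero of $u_\theta$. Since $u_\theta$ is $\bar\eta$-Lipschitz, $u_\theta\le\bar\eta M\Delta/\Lambda$ there. At most a mass $M$ of riders has positive utility. ∎

In each construction, riders travel within a bounded time window, so $M$ can be chosen independently of $\Lambda$ and the fares. Thus $CS\to0$ as $\Lambda\to\infty$, uniformly over fares and equilibria.

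*Proof of Proposition 1.* Take $a_1=D=1$ and one group with value $v$. Under a margin $p\le v$, riders arrive within a window of length $\Delta+(v-p)/\delta$. Under a larger margin nobody rides. So profit is at most $(v+\delta\Delta)^2/(4\delta)$.

If $\Lambda\ge v/\delta$, the first best can fill all seats in $[-v/\eta_E,\ v/\eta_L]$. Since $s(t,t^*)\le s(t,0)+\bar\eta\Delta$,

$$\mathrm{OPT}\ge\frac{v^2}{2\delta}-\frac{\bar\eta\Delta v}{\delta}.$$

Take $v$ large, and then $\Lambda$ large. ∎

*Proof of Proposition 4.* Let $J=\lfloor\log_2\kappa\rfloor$ and $V=4^{-J}\delta\Delta$. Take one route with $a_1=D=1$. For $j=1,\dots,J$, group $j$ has value $2^jV$ and desired times uniform on an interval of length $2^{-j}\Delta$. The intervals are disjoint. For large $\Lambda$, on-time service gives $\mathrm{OPT}\ge JV\Delta$.

Group $j$ travels within a window of length $2^{-j}\Delta+2^jV/\delta\le2^{1-j}\Delta$. Given a margin $p\le2^JV$, let $j$ be the smallest index with $2^jV\ge p$. Only groups $j,\dots,J$ ride, so ridership is at most $2^{2-j}\Delta$ and profit is at most $4V\Delta$. Larger margins earn nothing. Lemma 5 gives $W\le5V\Delta$ for large $\Lambda$. ∎

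*Proof of Proposition 5.* Place $k$ routes in a line, with $l_i=\Delta/k$ and $a_i=1$. Let $D=k$, $\eta_E=\eta_L=1$, $\alpha_\theta=2$ and $V=8\Delta$. For each $j=0,\dots,J$, divide the line into consecutive blocks of $4^j$ routes. Each block is the only itinerary of a *class-$j$* group with value $2^jV$ and large mass $\Lambda$.

For the first best, put one unit of drivers on each route. Let each class-$j$ group arrive at rate one during $[3\cdot2^{j-3}V,\ 2^{j-1}V]$, without waiting. Its boarding times lie in $[2^{j-2}V,\ 2^{j-1}V]$, so different classes do not conflict. Each of these riders gains at least $2^{j-1}V$. Class $j$ therefore contributes at least

$$\frac{k}{4^j}\cdot2^{j-3}V\cdot2^{j-1}V=\frac{kV^2}{16}.$$

Thus $\mathrm{OPT}\ge(J+1)kV^2/16$.

Now take any equilibrium. If nobody rides, then $W=0$. Otherwise let $j$ be the highest class with positive ridership. By (7), all boarding occurs within a window of length $2\Delta+2^{j+1}V\le3\cdot2^jV$. A block used by class $j$ has total margin at most $2^jV$, so one of its routes has margin at most $2^{-j}V$. That route has drivers, and hence $\pi\le3V^2$. Lemma 5 gives $W\le4kV^2$ for large $\Lambda$. ∎

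### A.3 Proofs for Section 5

*Proof of Proposition 2.* We first find $\sigma$ and lengths $l_1,\dots,l_n$ such that the ratios $f(l_i)/p(l_i,\sigma)$ differ pairwise by factors greater than $4n$. If $f/p(\cdot,1)$ is unbounded or has infimum zero, take $\sigma=1$. Otherwise it lies between two positive constants. The ratio $p(l,1)/p(l,\sigma)$ is continuous in $l$, with limit $1/\sigma$ as $l\to0$ and $1/\sqrt\sigma$ as $l\to\infty$. So a sufficiently large $\sigma$ works.

Let $D=n$. Group $i$ can use only route $i$. It has value $v_i=p(l_i,\sigma)$ and mass $\Lambda_i=a_iT_i$, where $T_i=\Delta/2+v_i/\delta$. By (3), $v_i\Lambda_i=\sigma$.

To bound the first best, put one unit of drivers on each route. If $T_i\le\Delta$, serve everyone on time. Otherwise serve rider $t^*$ at time $\hat t+(T_i/\Delta)(t^*-\hat t)$, with $\hat t$ as in Lemma 3. This uses rate $a_i$ and has average schedule cost $\delta(T_i-\Delta)/2\le v_i/2$. Hence $\mathrm{OPT}\ge n\sigma/2$.

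Fix $\rho$ and an equilibrium, and let $\zeta_i=\rho f(l_i)/v_i$. Routes with $\zeta_i>1$ carry nobody, and at most one route has $\zeta_i\in(1/2,1]$. Among the remaining routes, if there are any, let $j$ have the largest $\zeta_j$.

We claim that $\pi\ge\zeta_j\sigma/(2n)$. If $|B_j|\ge T_j/4$, then (2) gives $\pi\ge\zeta_j\sigma/4$. Otherwise, Lemma 1 with $z=v_j/4$ shows that at least $7/8$ of group $j$ has positive utility and therefore rides. Then $\pi D\ge\zeta_j\sigma/2$. This proves the claim.

A route with $\zeta_i<\zeta_j/(4n)$ pays each driver at most $a_i\zeta_iv_i(\Delta+v_i/\delta)\le2\zeta_i\sigma<\pi$, so it has no drivers. Thus at most two routes carry riders, and $W\le2\sigma\le4\,\mathrm{OPT}/n$. ∎

*Proof of Proposition 3.* Existence follows from Appendix A.1. Since $\pi\le\sigma$, every route satisfies $N_i\le(1-\varepsilon)\Delta a_ix_i$ and $|B_i|<\Delta$.

Let $N_{\theta i}$ be the mass of group $\theta$ on route $i$, and define

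$$Z=\sum_\theta\frac{\Lambda_\theta}{\alpha_\theta\Delta}\int_0^\Delta u_\theta,\qquad G=\sum_{\theta,i}N_{\theta i}\frac{v_{\theta i}-p_i}{\alpha_\theta}.$$

The sums over $i$ below run over routes with drivers. On these routes $w_i$ is bounded, because riders accept it. Conditions 1 and 2 give

$$Z\le G-\sum_ia_ix_i\int w_i.$$

A rider of group $\theta$ could instead travel on time on route $i$ with probability $N_{\theta i}/\Lambda_\theta$, and otherwise take the outside option. Averaging this bound on $u_\theta$ over $t^*$ gives

$$Z\ge G-\sum_i\frac{N_i}{\Delta}\int w_i.$$

Together these imply $\varepsilon\sum_ia_ix_i\int w_i\le0$. So routes with drivers have no queues.

It follows that $u_\theta$ equals the constant $\max_{i:x_i>0}(v_{\theta i}-p_i)_+$ almost everywhere on $[0,\Delta]$, and hence everywhere by continuity. Every route, with or without drivers, has some time in $[0,\Delta]\setminus B_i$. Therefore $u_\theta\ge\max_i(v_{\theta i}-p_i)_+$.

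Apply Lemma 3 with the constants $R_i=\min\{p_i,\bar v\}$. Then $U\le CS$ and

$$a_iA_i\le\frac{\sigma}{1-\varepsilon}\Big(1+\frac{\bar v}{2\delta\Delta}\Big).$$

The claim follows from $\sigma\le\pi+\sigma_0$. ∎
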